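# Minimising a black box maximum of smooth functions from inexact values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct algorithms for globally minimising the maximum of $k$ functions from the unit ball of $C^\beta([0,1]^d)$, $\beta>2$, when an oracle returns only the value of the maximum, with an error of at most $\delta$. If $\delta/\epsilon$ is fixed in $(0,\frac12)$, the number of oracle calls needed for accuracy $\epsilon$ is $\exp(\Theta(k))\,\epsilon^{-d/\beta}$ as $\epsilon\to0$. Kinks therefore change neither the exponent of the smooth problem nor its critical error level, but their cost is exponential in the number of pieces. This cost becomes polynomial once $\delta/\epsilon$ is below an inverse power of $k$. For $d=1$ and $\beta=3$, the threshold is $\delta/\epsilon\asymp(\log k/k)^2$. With bounded, independent, unbiased errors, $\mathrm{poly}(k)\,\epsilon^{-2-d/\beta}$ calls suffice, which is optimal in $\epsilon$. Only oracle calls are counted.

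## 1 Introduction

Many non-smooth objectives are maxima of finitely many smooth functions. Worst case design, $\ell_1$ and $\ell_\infty$ fitting, and exact penalties all have this form. When the objective comes from a simulation, one often sees only its value, and sees it inexactly. A fast method must then interpolate without knowing which samples belong to the same piece.

Grant-Peters and Hauser [6] studied this difficulty for a local search in one variable with exact values. They fitted one quadratic on each side of a kink and lowered both until they underestimated the pieces. In this paper we ask how much of the smoothness of the pieces can be exploited when the number and position of the kinks are unrestricted and the values are inexact. We measure this by the worst case cost of global minimisation.

Fix $d\ge1$ and $\beta>2$, put $r=\lceil\beta\rceil-1$, and write $|\cdot|$ for the maximum norm. Let $\mathcal H$ be the set of $g\in C^r([0,1]^d)$ whose partial derivatives of order $0,\dots,r$ are bounded by $1$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $1$. The smoothness assumed in [6] corresponds to $\beta=3$.

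**Problem 1.1.** Let $f=\max_{i\le k}f_i$ with $f_i\in\mathcal H$, and let $f^*=\min f$. Called at $x$, an oracle returns an arbitrary number within $\delta$ of $f(x)$. Given $d,\beta,k,\delta$ and $\epsilon\in(0,1]$, find a point with $f(x)\le f^*+\epsilon$ using as few calls as possible.

One family of methods treats $f$ as a Lipschitz function [7]. These methods tolerate errors [1], but their worst case cost is of order $\epsilon^{-d}$, however smooth the pieces are.

A second family approximates $f$ uniformly and minimises the approximation. For $k=1$ this costs $\epsilon^{-d/\beta}$ calls, which is optimal [10]. With random errors it costs $\epsilon^{-2-d/\beta}$, which is optimal up to logarithms [12]. This route is closed for $k\ge2$, because a piece can rise above the others by $\epsilon$ on a ball of radius of order $\sqrt\epsilon$ only.

A third family is built for kinks. Murray and Overton [9] evaluate the pieces separately. The methods of Mifflin and Strodiot [8] and of [6] use values of $f$ alone, but their rate results are local, univariate and assume exact values. The closest multivariate work is by Gebken and Ulbrich [5], who minimise a maximum of higher order Taylor models in a trust region using at most $k$ calls. Their oracle returns exact derivatives of an active piece. Exact values can imitate such an oracle through differences on tiny stencils, but errors comparable to $\epsilon$ rule this out.

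To our knowledge, it was not known whether smoothness beyond $\beta=2$ helps in Problem 1.1 in the presence of such errors. For any fixed $\gamma\in(0,1]$ and all $\delta\le\epsilon/(2+\gamma)$, we show that a deterministic method needs at most

$$Ck^C\exp\big(Ck(\delta/\epsilon)^\kappa\big)\,\epsilon^{-d/\beta}$$

calls. Here $\kappa>0$ depends only on $d$ and $\beta$, and $\kappa=1/r$ is admissible when $d=1$. For small $\epsilon$, we also show that every randomised method needs at least

$$c\min\Big\{\exp\big(ck(\delta/\epsilon)^{1/e}\big)\,\epsilon^{-d/\beta},\ \epsilon^{-d/e}\Big\}$$

calls, for each even integer $e$ with $2\le e\le r$. These bounds have three consequences.

1. For fixed $k$, the cost is $\Theta(\epsilon^{-d/\beta})$ throughout $\delta\le\epsilon/(2+\gamma)$. For $\delta>\epsilon/2$ and small $\epsilon$, the problem is unsolvable even when $k=1$.
2. For fixed $\delta/\epsilon\in(0,\frac12)$, the factor multiplying $\epsilon^{-d/\beta}$ is $\exp(\Theta(k))$ as $\epsilon\to0$. Already $O(\log(1/\epsilon))$ pieces force a cost of order at least $\epsilon^{-d/2}$.
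3. For $d=1$, $\beta=3$ and $\delta\le\epsilon/3$, this limiting factor is polynomial in $k$ exactly when $\delta/\epsilon=O((\log k/k)^2)$.

Section 2 describes the common form of our methods and proves the underestimation property on which they rest. Sections 3, 4 and 5 treat one variable, several variables and random errors respectively. Section 6 contains the lower bounds.

## 2 Underestimating Methods

The letters $C$ and $c$ denote positive constants which depend only on $d,\beta,\gamma$ and may change between occurrences. Let $\mathcal P$ be the space of polynomials of degree at most $r$. All cubes are closed dyadic subcubes of $[0,1]^d$. We write $\|g\|_Q=\max_Q|g|$ and $\operatorname{osc}_Qg=\max_Qg-\min_Qg$. A piece is *active* where it attains the maximum.

On a cube of side $h$, a function in $\mathcal H$ is within $Kh^\beta$ of its Taylor polynomial at the centre, where $K=d^r$. If $Q'\subset Q$ has relative side $\eta$ and $g\in\mathcal P$, equivalence of norms on $\mathcal P$ gives

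$$\operatorname{osc}_{Q'}g\le C\eta\|g\|_Q,\qquad \|g\|_Q\le C\eta^{-r}\|g\|_{Q'}.\tag{2.1}$$

**Definition 2.1 (Cells).** Our methods have parameters $\tau\in(0,1]$ and $\theta\ge\gamma/5$. Put $\sigma=\delta+\tau$, and let $h$ be the largest dyadic side with $Kh^\beta\le\tau$. The cubes of side $h$ are called *cells*. For a cell $Q$, let $I_Q$ index the pieces which are active somewhere in $Q$, let $p_i$ be their Taylor polynomials at its centre, and put $p=\max_{i\in I_Q}p_i$.

Thus $|f-p|\le\tau$ on $Q$, and every reply of the oracle in $Q$ is within $\sigma$ of $p$.

Our deterministic methods maintain a partition into cubes, each contained in a cell. Every cube carries a lower bound $\ell$ for $p$ on that cube, and the least value $u$ observed there. We call the cube *closed* if $u\le\ell+(1+2\theta)\sigma$, and *open* otherwise.

> **Algorithm 1 (General Underestimating Method).**
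> 1. Initialise every cell.
> 2. Select a cube with the least $\ell$.
> 3. If it is closed, return the point at which $u$ was observed. Otherwise refine it and go to Step 2.

The selected cube always has $\ell\le f^*+\tau$. Hence the returned point satisfies

$$f(x)\le u+\delta\le f^*+2(1+\theta)\sigma.\tag{2.2}$$

Suppose that $\delta\le\epsilon/(2+\gamma)$. Given an exponent $\kappa\in(0,1]$, we choose

$$\tau=\tfrac1{16}\gamma\epsilon k^{-1/\kappa},\qquad \theta=\frac{\epsilon}{2\sigma}-1.\tag{2.3}$$

Then (2.2) gives accuracy $\epsilon$. Since $2\sigma/\epsilon\le1-\gamma/3+\gamma/8$, we also have

$$\gamma/5\le\theta\le Ck^{1/\kappa},\qquad k\theta^{-\kappa}\le C+Ck(\delta/\epsilon)^\kappa,\qquad h^{-d}\le Ck^{d/(\beta\kappa)}\epsilon^{-d/\beta}.\tag{2.4}$$

We now construct lower bounds which remain valid across kinks.

**Definition 2.2 (Grid).** Put $M=2rdk$ and $\Lambda=(8rdk)^{rd}$. The grid $G(Q)$ consists of the centres of the $M^d$ equal boxes into which $Q$ divides. A *chain* is a sequence of cubes $Q_0\supset\dots\supset Q_{J-1}$, each with half the side of the one before.

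The next lemma is a discrete inequality of Remez type (compare [2]).

**Lemma 2.3.** *Let $0\ne g\in\mathcal P$ and $w>0$. The fraction of points of $G(Q)$ at which $|g|\le w$ is at most*

$$4rd\,(w/\|g\|_Q)^{1/(rd)}+\frac1{2k}.$$

*Proof.* Rescale $Q$ to the unit cube. First consider one variable and a grid of $M$ points, $n$ of which satisfy $|g|\le w$. If $n>r$, we can choose $r+1$ of these with gaps at least $n/(2rM)$. Lagrange interpolation then gives $\|g\|_Q\le(r+1)(2rM/n)^rw$. In all cases, therefore,

$$n/M\le4r(w/\|g\|_Q)^{1/r}+r/M.$$

For general $d$, start at a point where $|g|$ is largest. Replace its coordinates one at a time by independent uniform grid coordinates, and put $t=(w/\|g\|_Q)^{1/d}$. If $|g|\le w$ at the end, some replacement has multiplied a non-zero value of $|g|$ by a factor of at most $t$. By the univariate bound, this has conditional probability at most $4rt^{1/r}+r/M$ at each step. Summing over the $d$ steps proves the lemma. ∎

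**Lemma 2.4 (Underestimation).** *There is a constant $C_0$ with the following property. Let $q=\max_{i\le k}q_i$ with $q_i\in\mathcal P$, and let $v\in\mathbb R$ and $w,t>0$.*

*(a) If $|q-v|\le w$ on $G(Q)$, then $q\ge v-\Lambda w$ on $Q$.*

*(b) Let $Q_0,\dots,Q_{J-1}$ be a chain with $J\ge C_0kt^{-1/(rd)}$, and let $S=\bigcup_jG(Q_j)$. If $|q-v|\le w$ on $S$, then for some $i$ and $j$,*

$$\min_Sq-tw\ \le\ q_i\ \le\ v+(1+t)w\qquad\text{on }Q_j.$$

*Proof.* (a) Some $q_i$ is active on a fraction at least $1/k$ of the grid. Lemma 2.3 gives $\|q_i-v\|_Q\le\Lambda w$, and $q\ge q_i$.

(b) For each $q_i$ which is active somewhere on $S$, let $j_i$ be the last index such that it is active at a point of $G(Q_{j_i})$. If $\operatorname{osc}_{Q_{j_i}}q_i\le tw$ for some $i$, we are done.

Otherwise (2.1) gives $\|q_i-v\|_{Q_j}\ge c\,tw\,2^{j_i-j}$ for all $j\le j_i$. By Lemma 2.3, the fraction of $G(Q_j)$ on which $q_i$ is active is then at most $C(t2^{j_i-j})^{-1/(rd)}+1/(2k)$. For $j>j_i$ this fraction is zero. Every grid point has an active piece, so summing over $i$ and $j$ gives

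$$J\le Ckt^{-1/(rd)}+J/2.$$

This is impossible when $C_0>2C$. ∎

The work in a cell will depend on how large its pieces are.

**Definition 2.5 (Size of a Cell).** The *size* of a cell $Q$ is

$$R_Q=\max\Big\{1,\ \sigma^{-1}\max_{i\in I_Q}\|f_i-f^*\|_Q\Big\}.$$

Put $L=7\Lambda+20(1+\theta)$. We call $Q$ *competitive* if $\max_Qf-f^*\le L(\operatorname{osc}_Qf+\sigma)$.

These notions are used only in the analysis. Since $\|p_i-f^*\|_Q\le2R_Q\sigma$, (2.1) shows that a subcube $Q'$ of relative side $\eta$ has

$$\operatorname{osc}_{Q'}p\le CR_Q\eta\sigma.\tag{2.5}$$

Large competitive cells are rare. From now on, put $A=3\beta$.

**Lemma 2.6.** *The sum of $R_Q^{2/A}$ over all competitive cells is at most $CkL^2h^{-d}$.*

The proof is in Appendix A.

## 3 Bisecting Underestimation Method

In this section $d=1$. Take $\kappa=1/r$ in (2.3), and put $J=\lceil C_0k(\theta/6)^{-1/r}\rceil$.

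To initialise an interval $I$, we call the oracle on $G(I')$ for every dyadic $I'\subset I$ with $|I'|>2^{-J}|I|$. This takes at most $2^JM$ calls. Let $u$ and $V$ be the least and greatest replies, and put $w=V-u+\sigma$. Then $|p-u|\le w$ at all these points. We define

$$\ell=\begin{cases}u-(1+\theta)\sigma&\text{if }V-u\le5\sigma,\\ u-\Lambda w&\text{otherwise.}\end{cases}$$

In the second case, $\ell$ is a lower bound for $p$ on $I$ by Lemma 2.4(a). In the first case, given $x\in I$, apply Lemma 2.4(b) to a chain from $I$ whose members contain $x$, with $6\sigma$ in place of $w$ and $t=\theta/6$. This gives $p(x)\ge u-\sigma-\theta\sigma$.

To refine an interval, we bisect it and initialise both halves. Algorithm 1 with these rules is the Bisecting Underestimation Method (BUM).

**Theorem 3.1.** *Let $d=1$ and $0\le\delta\le\epsilon/(2+\gamma)$. The BUM solves Problem 1.1 using at most*

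$$Ck^C\exp\big(Ck(\delta/\epsilon)^{1/r}\big)\,\epsilon^{-1/\beta}$$

*calls.*

*Proof.* Suppose that $I$, contained in the cell $Q$, is bisected, and put $\omega=\operatorname{osc}_Ip$. Since $I$ is open, $V-u>5\sigma$. Hence $\omega>3\sigma$ and $w\le2\omega$. Since $I$ was selected, $u=\ell+\Lambda w\le f^*+\sigma+2\Lambda\omega$. Also $f^*-\sigma\le p\le u+\sigma+\omega$ on $I$, so

$$\|p-f^*\|_I\le3\Lambda\omega.\tag{3.1}$$

The cell $Q$ must itself have been bisected. Taking $I=Q$ in (3.1) shows that $Q$ is competitive.

By (2.5), $3\sigma<\omega\le CR_Q\sigma|I|/h$. Thus $|I|$ takes at most $C\log(2R_Q)$ values, and $\omega$ lies in one of at most $C\log(2R_Q)$ ranges $(s,2s]$.

Fix a length and a range. The corresponding intervals have disjoint interiors. On each of them, $p$ varies by more than $s$ and $|p-f^*|\le6\Lambda s$. A non-constant $p_i$ takes each value at most $r$ times, so its variation on the set $\{|p_i-f^*|\le6\Lambda s\}$ is at most $12r\Lambda s$. Hence there are at most $12rk\Lambda$ such intervals.

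The number of bisections within $Q$ is therefore at most $Ck\Lambda\log^2(2R_Q)\le Ck\Lambda R_Q^{2/A}$. By Lemma 2.6, the total number of calls is at most $C2^JMk^2\Lambda L^2h^{-1}$. The result follows from (2.2) and (2.4). ∎

## 4 Shrinking Stencil Method

Bisection is too costly when $d\ge2$, since a kink can run along a whole hypersurface of near-minimisers. We instead keep the cells fixed and ask how low a function consistent with the data could be. This is the principle of optimism, and our analysis resembles the use of eluder sequences in [11].

**Definition 4.1 (Model).** A *model* on a cell $Q$ is a function $q=\max_{i\le k}q_i$, with $q_i\in\mathcal P$ and $\|q_i\|_Q\le2$, which is within $\sigma$ of every reply obtained for $Q$. Let $\ell_Q$ be the minimum of $q(x)$ over all models $q$ and all $x\in Q$.

The function $p$ is a model, so $\ell_Q\le\min_Qp$. The minimum is attained by compactness.

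Put $J=\lceil C_2k\theta^{-1/(2rd)}\rceil$, where the constant $C_2$ is fixed in Section 4.2. The $m$th *visit* to $Q$ has three steps.

1. Choose a model $q^m$ and a point $x_m$ with $q^m(x_m)=\ell_Q$.
2. Choose a chain of $J$ subcubes of $Q$, all containing $x_m$. The relative side of the first is the largest power of $2$ not exceeding $m^{-A}$.
3. Call the oracle on the union $S_m$ of their grids. Let $v_m$ be the least reply, and update $\ell_Q$ and $u_Q$.

A visit takes at most $JM^d\le Ck^{d+1}$ calls. The Shrinking Stencil Method (SSM) is Algorithm 1 in which initialising or refining a cell means visiting it once.

### 4.1 Theoretical Convergence of the SSM

Put $D=1+\dim\mathcal P$, $a=1/(2A(r+1))$ and $\kappa=a/(8D)$. We use this $\kappa$ in (2.3).

**Theorem 4.2.** *Let $d\ge1$ and $0\le\delta\le\epsilon/(2+\gamma)$. The SSM solves Problem 1.1 using at most*

$$Ck^C\exp\big(Ck(\delta/\epsilon)^\kappa\big)\,\epsilon^{-d/\beta}$$

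*calls.*

We derive this from Lemma 2.6 and the next two lemmas. Both hold for any parameters allowed in Definition 2.1.

**Lemma 4.3.** *If $Q$ is not competitive, then $\ell_Q>f^*+20(1+\theta)\sigma$ after its first visit.*

**Lemma 4.4.** *A cell $Q$ is closed after at most $\Phi R_Q^{1/A}$ visits, where $\Phi=C(1+\theta)^C\exp(Ck\theta^{-\kappa})$.*

### 4.2 Proof of Theorem 4.2

*Proof of Lemma 4.3.* The first stencil contains $G(Q)$. Put $\omega=\operatorname{osc}_Qf$. After the first visit, every model is within $\omega+2\sigma$ of $\min_Qf$ on $G(Q)$. Lemma 2.4(a) gives

$$\ell_Q\ge\min_Qf-\Lambda(\omega+2\sigma).$$

If $\ell_Q\le f^*+20(1+\theta)\sigma$, it follows that $\max_Qf-f^*\le L(\omega+\sigma)$. ∎

Lemma 4.4 needs a statement about points and slabs. Edwards and Varadarajan [3] proved that a set of integer points has a small subset such that any $k$ slabs covering the subset cover the whole set after a slight expansion. The next lemma is of this kind, and the device of discarding wide slabs by subdivision comes from that line of work. We need an ordered version with explicit dependence on $k$ and on the expansion factor. It is proved in Appendix B.

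**Lemma 4.5.** *Let $\rho\ge\rho_0>1$ and $\Gamma\ge1$, and let $z_1,\dots,z_N$ lie in the Euclidean unit ball of $\mathbb R^D$. Suppose that each index $m$ has a set of at most $k$ linear functionals, of norm at most $\Gamma$, such that:*

*(i) every $\lambda$ in the set has $|\lambda(z_m)|\ge\rho$;*

*(ii) for every $j<m$, some $\lambda$ in the set has $|\lambda(z_j)|\le1$.*

*Then $N\le\Gamma^a\exp(C'k\rho^{-a/(4D)})$, where $C'$ depends only on $a$, $D$ and $\rho_0$.*

*Proof of Lemma 4.4.* Put $m_0=\lceil R_Q^{1/A}\rceil$, and suppose that $Q$ is open after $N\ge2m_0$ visits. It suffices to show that $N\le C(1+\theta)^C\exp(Ck\theta^{-\kappa})$. Note that $R_Q\le N^A$.

The bound $\ell_Q$ never decreases and $u_Q$ never increases. Hence every piece of every model $q^m$, $m\le N$, satisfies

$$\frac{v_m-q_i^m(x_m)}{\sigma}>1+2\theta.\tag{4.1}$$

Now let $m_0\le j<m\le N$. The chain used at visit $j$ has relative side at most $1/R_Q$. By (2.5), the replies at that visit differ from one another by at most $C\sigma$. Since $q^m$ fits these replies, there is a constant $C_1$, independent of $J$, such that

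$$|q^m-v_j|\le C_1\sigma\quad\text{and}\quad q^m\ge v_j-\sigma\qquad\text{on }S_j.$$

Put $\theta_1=\sqrt{\gamma\theta/5}\le\theta$. We fix $C_2$ large enough that Lemma 2.4(b) applies with $w=C_1\sigma$ and $t=\theta_1/C_1$. It provides a piece $q_i^m$ with

$$-C_1-\theta_1\ \le\ \frac{v_j-q_i^m}{\sigma}\ \le\ 1+\theta_1\tag{4.2}$$

on a cube which contains $x_j$ and has relative side at least $2^{-J}N^{-A}$. Since $|v_j-f^*|\le2N^A\sigma$, (2.1) gives

$$\|q_i^m-f^*\|_Q\le C(1+\theta)(2^JN^A)^r\sigma.\tag{4.3}$$

Let $\phi(x)$ be the vector of monomials of degree at most $r$, including $1$, in coordinates which map $Q$ to the unit cube. For $m_0\le m\le N$, define

$$z_m=\frac{1}{CN^A}\Big(\frac{v_m-f^*}{\sigma},\ \phi(x_m)\Big)\in\mathbb R^D,$$

with $C$ large enough that these points lie in the unit ball.

Let $\mu$ and $\zeta$ be the midpoint and half-length of the interval in (4.2). Then $|\mu|\le C$ and $\frac12\le\zeta\le C\sqrt\theta$. For each piece $q_i^m$ which satisfies (4.3), the expression

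$$\frac1\zeta\Big(\frac{v_j-q_i^m(x_j)}{\sigma}-\mu\Big)$$

is a linear functional of $z_j$, with norm at most $\Gamma=C(1+\theta)2^{rJ}N^{A(r+1)}$. We assign these functionals to $m$.

Condition (ii) of Lemma 4.5 is (4.2). By (4.1), condition (i) holds with $\rho=1+c\sqrt\theta$, because $(2\theta-\theta_1)/\zeta\ge c\sqrt\theta$. Therefore

$$N/2\le\Gamma^a\exp(Ck\theta^{-\kappa})\le C(1+\theta)\,2^J\exp(Ck\theta^{-\kappa})\sqrt N.$$

Finally, $J\le1+Ck\theta^{-\kappa}$, since $\kappa\le1/(2rd)$ and $\theta\ge\gamma/5$. Solving for $N$ completes the proof. ∎

*Proof of Theorem 4.2.* A cell is visited again only if it is open and $\ell_Q\le f^*+\tau$. By Lemma 4.3, it is then competitive. Lemmas 4.4 and 2.6 bound the total number of visits by $h^{-d}+C\Phi kL^2h^{-d}$. The result follows from (2.2) and (2.4). ∎

## 5 Averaged Stencil Method

Suppose now that each call returns, independently, a random variable in $[-2,2]$ with mean $f(x)$. Averaging lets us choose $\delta$, so we can work where the exponential factor is bounded. To avoid logarithmic losses, we require only one cell to be handled correctly, and we use the following published result.

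**Theorem 5.1 (Median elimination [4]).** *Given $m$ distributions on a fixed bounded interval, $O(m\epsilon^{-2}\log(2/\alpha))$ samples suffice to select, with probability at least $1-\alpha$, one whose mean is within $\epsilon$ of the least mean.*

**Theorem 5.2.** *With the random oracle, $Ck^C\epsilon^{-2-d/\beta}$ calls suffice to find a point with $f(x)\le f^*+\epsilon$ with probability at least $2/3$. For $\epsilon\le c$, at least $c\epsilon^{-2-d/\beta}$ calls are necessary, even when $k=1$.*

*Proof.* Take $\gamma=1$ and $\theta=k^{1/\kappa}$, so that $\Phi$ and $L$ are polynomial in $k$. Put $\epsilon_j=2^{-j}$, and let $n$ be the least index with $2\epsilon_n\le\epsilon$. We run stages $j=0,\dots,n$, with

$$\sigma=\frac{\epsilon_j}{2(1+\theta)},\qquad \delta=\tau=\frac\sigma2,\qquad \alpha=\frac{2^{j-n}}{50}.$$

Stage $j$ receives a level $T$, which we call *valid* if $f^*+\epsilon_j\le T\le f^*+10\epsilon_j$. Stage $0$ receives the valid level $T=2$.

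*One stage.* In each cell, run trials $s=0,1,\dots$ until one is conclusive. Trial $s$ starts without data and makes at most $2^s$ visits. It is *conclusive* if the cell becomes closed or $\ell_Q>T$. Here $\ell_Q=\infty$ if no model exists.

Within a trial, each value is an average of fresh calls. We average enough of them that all errors in trial $s$ are at most $\delta$, except with probability $\alpha16^{-s-1}$. By Hoeffding's inequality, the trial costs at most $Ck^C\epsilon_j^{-2}\log(2/\alpha)4^s$ calls.

Each cell nominates the best observed point of its conclusive trial. We select a nominee by Theorem 5.1, with accuracy $\epsilon_j$ and failure probability $\alpha$. We then estimate its value to the same accuracy and confidence. The next level is this estimate plus $2\epsilon_j$.

*Correctness.* Suppose that $T$ is valid. With probability at least $1-\alpha$, all trials in a given cell containing a global minimiser are accurate. In that case $\ell_Q\le f^*+\tau\le T$ throughout, so the conclusive trial ends with the cell closed. As in (2.2), its nominee has $f\le f^*+\epsilon_j$.

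Hence, with probability at least $1-3\alpha$, the selected point has $f\le f^*+2\epsilon_j$ and the next level lies in $[f^*+\epsilon_j,f^*+5\epsilon_j]$. That level is valid for stage $j+1$. The failure probabilities of all stages sum to at most $6/50$.

*Cost.* Put $N_Q=\Phi R_Q^{1/A}$ for competitive cells, and $N_Q=1$ for the others. When $T$ is valid, Lemmas 4.3 and 4.4 show that an accurate trial with $2^s\ge N_Q$ is conclusive. Thus trial $s$ is reached with probability at most $16^{-s}$ once $2^{s-1}\ge N_Q$. The expected cost of the cell is at most $Ck^C\epsilon_j^{-2}\log(2/\alpha)N_Q^2$.

By Lemma 2.6, a stage with a valid level has expected cost at most $Ck^C\epsilon_j^{-2-d/\beta}(1+n-j)$, including the selection. These bounds sum to at most $Ck^C\epsilon^{-2-d/\beta}$. We abort the method at ten times this number of calls. By Markov's inequality, this adds at most $1/10$ to the failure probability.

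*Lower bound.* We use the standard testing argument. Take $m\ge c\epsilon^{-d/\beta}$ bumps in $\mathcal H$ with disjoint supports and values filling $[-2\epsilon,0]$, and let the replies be $\pm1$. Run a method with $N$ calls on $f=0$. Some support receives at most $3N/m$ calls on average and contains the output with probability at most $3/m$.

The Kullback–Leibler divergence from this run to the run on that bump is at most $12\epsilon^2N/m$. Pinsker's inequality gives $2/3\le3/m+\sqrt{6\epsilon^2N/m}$, so $N\ge cm\epsilon^{-2}$. ∎

## 6 Lower Bounds

We return to errors bounded by $\delta$. A randomised method must succeed with probability at least $2/3$ for every admissible objective and oracle.

**Lemma 6.1.** *Let $w\le c$ and $\delta\le\epsilon/2$. Suppose that for every $y\in[0,1]^d$ there is an admissible objective with $f(y)\le-2\epsilon$ and with $|f(x)|\le\delta$ whenever $|x-y|\ge w$. Then every randomised method needs at least $cw^{-d}$ calls.*

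*Proof.* Choose $m\ge cw^{-d}$ disjoint sets $U=\{|x-y|<w\}$. For the objective belonging to $U$, let the oracle return $0$ outside $U$. Every acceptable output lies in $U$.

Compare with the run in which all replies are $0$. The method can succeed for $U$ only if a call or the output of this run lies in $U$. With $N$ calls, this happens for at most $N+1$ of the sets. Hence $N+1\ge2m/3$. ∎

**Theorem 6.2.** *Let $\epsilon\le c$, and let $e$ be an even integer with $2\le e\le r$. If $0\le\delta\le\epsilon/2$, every randomised method for Problem 1.1 needs at least*

$$c\min\Big\{\exp\big(ck(\delta/\epsilon)^{1/e}\big)\,\epsilon^{-d/\beta},\ \epsilon^{-d/e}\Big\}$$

*calls. If $\delta>\epsilon/2$, no number of calls suffices, even when $k=1$.*

*Proof.* Put $E=2\epsilon$ and $\nu=(\delta/E)^{1/e}\le4^{-1/e}$. Fix a smooth function $0\le\psi\le1$ with $\psi(0)=1$ which vanishes for $|x|\ge1$. For $s_0=CE^{1/\beta}$, the bump $-E\psi((x-y)/s_0)$ belongs to $\mathcal H$.

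We use the remaining pieces to fill in most of this bump. Put $s_j=(1-\nu)^js_0$, and consider

$$-E\Big(\pm\frac{x_l-y_l}{s_j}-1\Big)^e,\qquad 1\le l\le d,\quad 0\le j<m.$$

These polynomials belong to $\mathcal H$ provided that $s_m\ge C_3E^{1/e}$, for a suitable constant $C_3$. This holds for $m=0$, because $e<\beta$ and $\epsilon$ is small. Take the largest $m$ for which it holds and $2dm+1\le k$. Let $f$ be the maximum of the bump and these polynomials.

Then $f\le0$ and $f(y)=-E$. If $|x-y|\ge s_0$, the bump vanishes at $x$. If $s_{j+1}\le|x-y|\le s_j$ for some $j<m$, the piece belonging to the largest coordinate of $x-y$ is at least $-E\nu^e=-\delta$.

Lemma 6.1 therefore applies with $w=s_m$. By maximality of $m$,

$$s_m\le C\max\big\{s_0\exp(-\nu k/(2d)),\ E^{1/e}\big\},$$

which proves the first claim.

For the second claim, we may assume that $\delta\le\epsilon$. Take two functions $\delta-2\delta\psi((x-y)/s)$ in $\mathcal H$ whose bumps have disjoint supports. The oracle may return $0$ everywhere for both, and no point is an acceptable output for both. ∎

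When $d=1$ and $r$ is even, we may take $e=r$, and the power of $\delta/\epsilon$ agrees with Theorem 3.1.

Our last result shows that the upper bounds depend both on the form of $f$ and on adaptivity.

**Proposition 6.3.** *Let $\epsilon\le c$.*

*(a) Minimising the largest eigenvalue of a symmetric matrix of order $d+1$ with entries in $\mathcal H$ needs at least $c(\delta/\epsilon^2)^{d/2}$ calls, if $C\epsilon^2\le\delta\le\epsilon/2$. For fixed $\delta/\epsilon$, this is of order $\epsilon^{-d/2}$.*

*(b) Minimising $\min(f_1,f_2)$ with $f_1,f_2\in\mathcal H$ needs at least $c\epsilon^{-d/2}$ calls, even if $\delta=0$.*

*(c) If $k\ge2d+1$, a deterministic method for Problem 1.1 whose sample points are fixed in advance needs at least $c\epsilon^{-d}$ calls, even if $\delta=0$.*

*Proof.* (a) Put $E=2\epsilon$, $\xi=(x-y)/(2\sqrt d)$ and

$$B(x)=\begin{pmatrix}E&\sqrt E\,\xi^T\\ \sqrt E\,\xi&(\|\xi\|_2^2+E)I\end{pmatrix}.$$

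The Schur complement of the lower block is $E^2/(\|\xi\|_2^2+E)$. Hence $B$ is positive definite, and its least eigenvalue is at most this number. Also $B(y)=EI$. Apply Lemma 6.1 to $\lambda_{\max}(-B)$, with $w=2\sqrt d\,E/\sqrt\delta$.

(b) Apply Lemma 6.1 to $\min\{0,(\|x-y\|_2^2-w^2)/(2d)\}$, with $w^2=4d\epsilon$.

(c) Any $N$ points miss some set $\{|x-y|<w\}\subset[0,1]^d$ with $w\ge cN^{-1/d}$. Outside this set, the two objectives

$$\max\big\{|x-y|,\ \tfrac12(w\pm(x_1-y_1))\big\}$$

agree. Each has $2d+1$ affine pieces and minimum at most $w/3$. At every point, one of them is at least $w/2$. Hence $\epsilon\ge w/6$. ∎

## 7 Conclusion

For a fixed number of pieces, a black box maximum can be minimised globally at the same rate as a single smooth function, under both bounded and random errors. The effect of the kinks appears in the dependence on $k$. It is exponential when adversarial errors are a fixed fraction of the target accuracy, and polynomial when the errors are random or sufficiently small.

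The bounds count oracle calls only. The BUM is explicit, but each visit of the SSM solves a non-convex polynomial problem, and the constants have not been optimised. The exact power of $\delta/\epsilon$ in the exponential factor remains open when $d\ge2$ or $r$ is odd.

## Appendix A: Proof of Lemma 2.6

The idea is to compare a piece with a polynomial on a larger scale, as in Yomdin's study of level sets [13]. For $s=1,2,4,\dots$, we show that the number of competitive cells with $s/2<R_Q\le s$ is at most

$$CkL^2s^{-1/\beta}h^{-d}.\tag{A.1}$$

Since $2/A<1/\beta$, the lemma follows on multiplying by $s^{2/A}$ and summing. The bound is trivial for $s<4L$, so let $s\ge4L$.

Take such a cell, and put $W=R_Q\sigma$, so that $2L\sigma<W\le2$. We claim that some $i\in I_Q$ has $\operatorname{osc}_Qf_i\ge W/(2L)$. By the definition of $R_Q$, there are two cases.

- Some $f_i$ with $i\in I_Q$ takes the value $f^*-W$ in $Q$. This piece is at least $f^*$ where it is active, so its oscillation is at least $W$.
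- Some $f_i$ with $i\in I_Q$ takes the value $f^*+W$ in $Q$. Then $W\le L(\operatorname{osc}_Qf+\sigma)$, so $\operatorname{osc}_Qf\ge W/(2L)$. The piece which is active where $f$ is largest on $Q$ oscillates at least as much as $f$.

Put $\omega=s\sigma/(4L)\le1$. Each cell being counted therefore has a piece with

$$\|f_i-f^*\|_Q\le s\sigma,\qquad \operatorname{osc}_Qf_i\ge\omega.\tag{A.2}$$

Let $H$ be the largest dyadic side with $KH^\beta\le\omega/4$. Since $h^\beta\le\sigma$, we have $h/H\le C(L/s)^{1/\beta}$. It suffices to show that, for each $i$, at most $CL(h/H)h^{-d}$ cells satisfy (A.2). This is trivial if $H\le h$.

Otherwise, fix a cube $P$ of side $H$, and let $g$ be the Taylor polynomial of $f_i$ at its centre. On a cell $Q\subset P$ satisfying (A.2), we have $|g-f^*|\le2s\sigma$ and $\operatorname{osc}_Qg\ge\omega/2$. Equivalence of norms on $\mathcal P$ modulo constants gives

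$$\sum_{l=1}^d\int_Q|\partial_lg|\ge c\,\omega h^{d-1}.$$

On a line parallel to an axis, $g$ is either constant or takes each value at most $r$ times. Hence

$$\sum_{l=1}^d\int_{P\cap\{|g-f^*|\le2s\sigma\}}|\partial_lg|\le4rd\,s\sigma H^{d-1}.$$

Thus $P$ contains at most $CL(H/h)^{d-1}$ such cells. There are $H^{-d}$ cubes $P$, which proves (A.1). ∎

## Appendix B: Proof of Lemma 4.5

In this proof, constants depend only on $a$, $D$ and $\rho_0$. We shrink an index set $X$, initially $\{1,\dots,N\}$, and delete functionals, so that (i) and (ii) remain true within $X$.

Let $K_X$ be the convex hull of the points $\pm z_j$, $j\in X$, and the ball of radius $1/\Gamma$ about the origin. Put $\|\lambda\|_X=\max_{K_X}|\lambda|$. The bodies $K_X$ only shrink, and their volume can fall by a factor of at most $\Gamma^D$ in total.

We use two standard facts about a symmetric convex body $K\subset\mathbb R^D$. First, for $\xi>0$ it can be covered by $(1+2/\xi)^D$ translates of $\xi K$. Second,

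$$\operatorname{vol}\big(K\cap\{|\lambda|\le1\}\big)\le\frac{D}{\max_K|\lambda|}\operatorname{vol}K.\tag{B.1}$$

Indeed, the central section parallel to $\ker\lambda$ is the largest such section, by Brunn's theorem. Moreover, $K$ contains the two cones over it with apexes at opposite maximisers of $|\lambda|$.

Put $t_w=D(6w^2)^{D/a}$ for $w=1,2,\dots$, and note that $\sum_w1/(2w^2)<1$.

Suppose that $n=|X|\ge2$. Call $m\in X$ *late* if it has at least $\lfloor n/2\rfloor$ predecessors in $X$. There are at least $n/2$ late indices, and each has at least $n/3$ predecessors. List the functionals of a late index $m$ as $\lambda_{m,1},\lambda_{m,2},\dots$, in increasing order of $\|\cdot\|_X$.

**Case 1: some late $m$ has $\|\lambda_{m,w}\|_X>t_w$ for every $w$.** By (ii), there is a $w$ such that $|\lambda_{m,w}(z_j)|\le1$ for at least $n/(6w^2)$ predecessors $j$. Replace $X$ by these predecessors.

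Since $\lambda_{m,w}$ has norm at most $\Gamma$, the new body lies in the slab $\{|\lambda_{m,w}|\le1\}$. By (B.1), its volume has fallen by a factor of at least $(6w^2)^{D/a}$. Hence all steps of this kind together reduce $|X|$ by a factor of at most $\Gamma^a$.

**Case 2: every late $m$ has some $w$ with $\|\lambda_{m,w}\|_X\le t_w$.** One value of $w$ serves for at least $n/(4w^2)$ late indices. Put $\xi=(\rho_0-1)/(3t_w)$, and cover $K_X$ by $(1+2/\xi)^D$ translates of $\xi K_X$. Among these late indices, keep those whose points lie in the most populated translate.

If $j$ and $m$ are both kept and $w'\le w$, then

$$|\lambda_{m,w'}(z_j)|\ge\rho-2\xi t_w>1.$$

We may therefore delete the first $w$ functionals of every kept index without violating (ii).

This step reduces $|X|$ by a factor of at most $4w^2(1+2/\xi)^D\le\exp(C\sqrt w)$. By (i), $t_w\ge\rho$, so $w\ge c\rho^{a/(2D)}$. The factor is thus at most $\exp(Cw\rho^{-a/(4D)})$. Each index starts with at most $k$ functionals, so the values of $w$ over all steps of this kind sum to at most $k$.

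Both cases leave a strictly smaller non-empty set, so the process ends with $|X|=1$. Multiplying all the reduction factors gives $N\le\Gamma^a\exp(C'k\rho^{-a/(4D)})$. ∎

## References

1. C. Bouttier, T. Cesari, M. Ducoffe, S. Gerchinovitz: Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390 (2020).
2. Yu. A. Brudnyi, M. I. Ganzburg: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7 (1973).
3. M. Edwards, K. Varadarajan: No coreset, no cry: II. In: FSTTCS 2005, Lecture Notes in Computer Science 3821. Springer (2005).
4. E. Even-Dar, S. Mannor, Y. Mansour: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. J. Mach. Learn. Res. 7 (2006).
5. B. Gebken, M. Ulbrich: Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236 (2026).
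6. J. Grant-Peters, R. Hauser: A seven-point algorithm for piecewise smooth univariate minimization. arXiv:2012.06553 (2020).
7. P. Hansen, B. Jaumard, S.-H. Lu: Global optimization of univariate Lipschitz functions: I. Survey and properties. Math. Program. 55 (1992).
8. R. Mifflin, J.-J. Strodiot: A rapidly convergent five-point algorithm for univariate minimization. Math. Program. 62 (1993).
9. W. Murray, M. L. Overton: Steplength algorithms for minimizing a class of nondifferentiable functions. Computing 23 (1979).
10. E. Novak: Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics 1349. Springer (1988).
11. D. Russo, B. Van Roy: Eluder dimension and the sample complexity of optimistic exploration. In: Advances in Neural Information Processing Systems 26 (2013).
12. Y. Wang, S. Balakrishnan, A. Singh: Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586 (2018).
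13. Y. Yomdin: The set of zeroes of an "almost polynomial" function. Proc. Amer. Math. Soc. 90 (1984).
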